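# Private learning of low dimensional halfspaces via a Gaussian prior

Claude

*Autonomous unpublished manuscript*

## Abstract

Hu, Pinto, Sanyal and Yang state that halfspaces with margin $\gamma$ can be learned privately from about $\sqrt{k}/(\alpha\epsilon\gamma)$ labelled examples, provided the data lie near a $k$-dimensional subspace and public unlabelled data are available. Their argument estimates the subspace, projects onto it, and invokes private stochastic gradient descent. We give a one-page, self-contained proof that uses none of these steps. The learner is a single draw from the exponential mechanism with a standard Gaussian prior. It satisfies pure differential privacy and needs no unlabelled data.

The original statement needs a correction: it is false, even without privacy, when the target error is very small compared with the variance outside the subspace. Our bound covers all values of these parameters. Up to logarithmic factors, it gives the stated rate outside that regime, and it matches a lower bound that allows unlimited unlabelled data.

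## 1 Introduction

Differential Privacy (DP) [8] limits what a trained model reveals about any one training example. Its cost in samples often grows with the dimension of the data [4]. Semi-Private Learning (SPL) [2] tries to reduce this cost by giving the learner public unlabelled data.

Hu et al. [11] study SPL when the data have low dimensional structure. Besides two results on disjunctions, they give a theorem on linear halfspaces [11, Theorem 3]. Their experiments are built on this theorem, and we take it as their main result. Suppose that the data have margin $\gamma$ in $\mathbb R^d$, and that the covariance eigenvalues after the $k$-th sum to at most $\eta$. The theorem asserts that an $(\epsilon,\delta)$-DP learner reaches error $\alpha$ with probability $1-\beta$ from

$$
n_{\rm unl}=O\left(\frac{kd}{\beta\gamma^2}\right),\qquad
n_{\rm lab}=O\left(\frac{\sqrt k}{\alpha\epsilon\,(\gamma-\sqrt{\eta/\beta})}\right) \tag{1}
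$$

unlabelled and labelled examples.

Most of the argument in [11] is devoted to finding the subspace. We observe that the learner never has to find it. A standard Gaussian prior treats all subspaces alike, so the subspace can be chosen in the analysis, where the true covariance is available. What remains is to compute the divergence between two Gaussians.

**Contributions** Our results are the following.

- We give an elementary proof of a labelled sample bound that is valid for every $\eta$, with $n_{\rm unl}=0$ and $\delta=0$ (Theorem 1).
- We deduce (1) whenever $\eta\le\alpha\gamma\sqrt k$, and in particular whenever $\beta\le\alpha\sqrt k/\gamma$. For the remaining parameters, the same sample size gives error $\max\{\alpha,\beta\}$ (Corollary 1). We make explicit the logarithmic factors that (1) suppresses.
- We show that (1) is false without some such qualification, so it cannot be proved exactly as printed. The same lower bound shows that Theorem 1 is optimal up to logarithms (Theorem 2 and Corollary 2).

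## 2 Related work and Preliminaries

**Private learning with low dimensional data** The algorithm of Hu et al. [11] runs Principal Component Analysis (PCA) on public data, followed by the private SGD of Bassily et al. [4]. The follow-up of Pinto et al. [18] keeps both stages. It assumes instead that the separator is aligned with the top eigenvectors, and its unlabelled sample size depends on an eigengap. In convex optimisation, Song et al. [21] and Li et al. [14] showed that private gradient descent can benefit from low rank without knowing the subspace. Without privacy, Sabato et al. [19] identified the trade-off between $k$ and $\eta/\gamma^2$ using covering numbers.

**The exponential mechanism** This mechanism is due to McSherry and Talwar [15], and Kasiviswanathan et al. [12] applied it to learning. Beimel et al. [5] showed that pure DP learning is governed by the mass that a data-independent distribution gives to accurate hypotheses; see [7] for a recent account. Lê Nguyễn et al. [17] obtain $\tilde O(1/(\alpha\epsilon\gamma^2))$ for margin halfspaces by running the mechanism after a random projection. Closest to our learner is that of Ghazi et al. [10], who analyse the mechanism through the probability that a random unit vector is near the separator. Neither of these two halfspace bounds uses the covariance spectrum.

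**PAC-Bayesian analysis** Mir [16] connected the exponential mechanism with PAC-Bayesian bounds. Bounding the numerator and denominator of a posterior separately goes back to Schwartz [20], and Step 1 of our proof is a version of standard arguments for Gibbs posteriors [6, 22, 23]. Shifting a Gaussian along the separator is the idea of Langford and Shawe-Taylor [13]. Anisotropic Gaussians appear, for example, in [3]. Our contribution is to choose the shift and covariance so that these tools replace the whole argument of [11].

### 2.1 Preliminaries

An algorithm $\mathcal A$ is $(\epsilon,\delta)$-DP if $\mathbb P[\mathcal A(S)\in E]\le e^\epsilon\,\mathbb P[\mathcal A(S')\in E]+\delta$ for all events $E$ and all datasets $S,S'$ differing in one example.

**Definition 1 (Large margin, low dimensional distributions).** *Let $1\le k\le d$, $\gamma\in(0,1)$ and $\eta\ge0$. The family $\mathcal D_{k,\gamma,\eta}$ consists of the distributions of pairs $(x,y)$, with $x$ a unit vector in $\mathbb R^d$ and $y\in\{-1,1\}$, such that*

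- *some unit vector $w^*$ satisfies $y\langle w^*,x\rangle\ge\gamma$ almost surely;*
- *the eigenvalues $\lambda_1\ge\dots\ge\lambda_d$ of $\mathbb E[xx^\top]$ satisfy $\sum_{i>k}\lambda_i\le\eta$.*

This is the family in [11, Theorem 3]. The first condition combines their compatibility and zero-error assumptions.

**Definition 2 (Semi-private learner [2, 11]).** *An $(\alpha,\beta,\epsilon,\delta)$-semi-private learner for a family $\mathcal D$ receives $n_{\rm unl}$ unlabelled and $n_{\rm lab}$ labelled examples and is $(\epsilon,\delta)$-DP in the labelled ones. When the examples are drawn independently from any $D\in\mathcal D$, its output has error at most $\alpha$ with probability at least $1-\beta$.*

For $z=(x,y)$ and $S=(z_1,\dots,z_n)$, write

$$
\ell(w,z)=\mathbb 1\{y\langle w,x\rangle\le0\},\qquad
\ell_S(w)=\sum_{i=1}^n\ell(w,z_i),\qquad
\operatorname{err}(w)=\mathbb E_{z\sim D}\,\ell(w,z).
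$$

We read (1) with three conventions. First, $\eta<\beta\gamma^2$, so that the denominator is positive. Second, $\epsilon\le1$; for larger $\epsilon$ one runs the learner with $\epsilon=1$. Third, logarithmic factors are suppressed. Indeed, the guarantee from [4] on which (1) rests carries a factor $\log^{3/2}(n/\delta)\sqrt{\log(1/\delta)}$, and [18] writes $\tilde O$ in the corresponding bound.

## 3 Theoretical Results

### 3.1 Linear Halfspace

Let $\pi=N(0,I_d)$. Given a labelled sample $S$, the learner $\mathcal A$ draws $\hat w$ from the distribution

$$
\frac1{Z}\,e^{-\epsilon\ell_S(w)/2}\,\pi(dw),\qquad Z=\mathbb E_{w\sim\pi}\,e^{-\epsilon\ell_S(w)/2},
$$

and outputs the halfspace with unit normal $\hat w/\|\hat w\|$. It does not use $k$, $\gamma$ or $\eta$.

**Theorem 1.** *Let $\alpha,\beta\in(0,1)$, $\epsilon\in(0,1]$ and $L=\ln(8/\alpha)$. Then $\mathcal A$ is an $(\alpha,\beta,\epsilon,0)$-semi-private learner for $\mathcal D_{k,\gamma,\eta}$ with $n_{\rm unl}=0$ and any*

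$$
n_{\rm lab}\ \ge\ \frac{8}{\alpha\epsilon}\left(5k\ln\Big(1+\frac{L}{k\gamma^2}\Big)+\frac{16\eta}{\alpha\gamma^2}+2\ln\frac1\beta\right). \tag{2}
$$

**Proof sketch** It suffices to exhibit a distribution $Q$ with average error at most $\alpha/4$ and small Kullback–Leibler divergence from $\pi$. We obtain $Q$ by shifting $\pi$ along $w^*$ and shrinking it in the top $k$ eigendirections. Shrinking costs a logarithm per direction. The other $d-k$ directions carry little of the data, so we leave their variance unchanged at no cost. The full proof is in Appendix A.1.

The rate $\sqrt k/\gamma$ now comes from the inequality $\ln(1+u)\le\sqrt u$.

**Corollary 1 (The bound of Hu et al.).** *In the setting of Theorem 1, if*

$$
n_{\rm lab}\ \ge\ \frac8{\alpha\epsilon}\left(\frac{21\sqrt{kL}}{\gamma}+2\ln\frac1\beta\right), \tag{3}
$$

*then $\operatorname{err}(\hat w)\le\max\{\alpha,\ \eta/(\gamma\sqrt k)\}$ with probability at least $1-\beta$.*

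Since $1/\gamma\le1/(\gamma-\sqrt{\eta/\beta})$, the sample size (3) is within the budget (1). Hence (1) holds whenever $\eta\le\alpha\gamma\sqrt k$. As $\eta<\beta\gamma^2$, this condition is automatic if $\beta\le\alpha\sqrt k/\gamma$, and in particular if $\beta\le\alpha$. In all other cases the error guaranteed by Corollary 1 is below $\beta\gamma/\sqrt k<\beta$.

### 3.2 Lower bound

The term involving $\eta$ in (2) cannot be dropped, whatever the learner.

**Theorem 2.** *Let $\alpha,\beta\in(0,1/8]$, and let $m$ be a positive integer with*

$$
m\le\min\left\{d-1,\ \frac1{5\gamma^2},\ k-1+\frac{\eta}{40\alpha\gamma^2}\right\}. \tag{4}
$$

*For any $n_{\rm unl}$, every $(\alpha,\beta,\epsilon,\delta)$-semi-private learner for $\mathcal D_{k,\gamma,\eta}$ has*

$$
n_{\rm lab}\ge\frac{m}{16\,\alpha\min\{1,\epsilon+\delta\}}.
$$

*A learner with no privacy constraint has $n_{\rm lab}\ge m/(16\alpha)$.*

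**Proof sketch** We spread mass $8\alpha$ over $m$ points that are tilted away from a common direction just enough to be shattered with margin $\gamma$. Unlabelled data reveal nothing about their labels, so the learner must see each point often enough in the labelled sample. The full proof is in Appendix B.1.

**A counterexample to (1) as printed** For large $m$, take

$$
d=m+1,\quad k=2,\quad \gamma^2=\frac1{5m},\quad \eta=\frac{\gamma^2}{32},\quad \alpha=\frac{\gamma^2}{256},\quad \beta=\frac18,\quad \epsilon=1 .
$$

Then $\gamma-\sqrt{\eta/\beta}=\gamma/2$, so (1) promises $O(\gamma^{-3})$ labelled examples. But (4) holds, so Theorem 2 requires $\Omega(\gamma^{-4})$ for every $\delta$. Logarithmic factors cannot close this gap.

The discrepancy arises at Equation (9) of [11]. Markov's inequality is used there to bound the *fraction of points* whose margin is lost under projection. That fraction is then charged to the failure probability $\beta$, although it contributes to the error $\alpha$. Charging it to the error leads to a guarantee of order $\alpha+\beta$, which Corollary 1 provides in all cases.

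Together, the two theorems determine the sample complexity up to logarithms.

**Corollary 2.** *Let $k\ge2$, $\gamma^2\le1/5$, $\alpha,\beta\le1/8$ and $\delta\le\epsilon\le1$. Put*

$$
M=\min\left\{d,\ \frac1{\gamma^2},\ k+\frac\eta{\alpha\gamma^2}\right\}.
$$

*Every $(\alpha,\beta,\epsilon,\delta)$-semi-private learner for $\mathcal D_{k,\gamma,\eta}$ needs $\Omega(M/(\alpha\epsilon))$ labelled examples, and $O\big((M\ln\frac8{\alpha\gamma}+\ln\frac1\beta)/(\alpha\epsilon)\big)$ suffice for $\mathcal A$.*

In this range, therefore, $\mathcal A$ attains (1) up to logarithms wherever any learner does.

### 3.3 Comparison with existing works

**Comparison with proofs by PCA [11, 18]** That route needs four ingredients: a concentration bound for empirical PCA, preservation of the margin under the estimated projection, the privacy and convergence analysis of noisy SGD, and a generalisation bound. Our proof uses none of them. It needs the inequalities of Jensen, Cauchy–Schwarz and Markov, the Gaussian tail bound, and the formula for the divergence between two Gaussians.

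**Comparison with random projections [17]** Taking $k=d$ and $\eta=0$ in (2), and using $\ln(1+u)\le u$, gives $O\big((\gamma^{-2}L+\ln\frac1\beta)/(\alpha\epsilon)\big)$. The same proof thus recovers the known margin bound without a projection or a net.

**Running time** Neither the definition of learnability in [11] nor the theorem there restricts running time, and we do not claim that $\mathcal A$ runs in polynomial time. The algorithm of [18] and the approximate DP algorithm of [17] are efficient, which is an advantage of those methods.

## 4 Future work and Conclusion

It would be useful to know whether a polynomial time pure DP learner can match Corollary 2, and whether the logarithmic gap there can be closed.

For this family of distributions, low dimensional structure lowers the private sample complexity, and one Gaussian change of measure shows why. In the range of Corollary 2, public unlabelled data can improve the worst-case labelled sample size by at most logarithmic factors.

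## A Proofs for linear halfspaces

### A.1 Proof of Theorem 1

*Proof.* We first check privacy. Replacing one example changes $\ell_S(w)$ by at most $1$. Hence $e^{-\epsilon\ell_S(w)/2}$ and $Z$ each change by a factor of at most $e^{\epsilon/2}$, and $\mathcal A$ is $(\epsilon,0)$-DP.

For accuracy, fix $D\in\mathcal D_{k,\gamma,\eta}$ and write $n=n_{\rm lab}$.

**Step 1 (One accurate distribution suffices).** Let $Q$ be a nondegenerate Gaussian on $\mathbb R^d$, not depending on $S$, with $\mathbb E_{w\sim Q}\operatorname{err}(w)\le\alpha/4$. We claim that

$$
\mathbb P[\operatorname{err}(\hat w)>\alpha]^2\le\exp\big(\mathrm{KL}(Q\|\pi)-n\alpha\epsilon/8\big). \tag{5}
$$

Put $B=\mathbb E_{w\sim\pi}\big[e^{-\epsilon\ell_S(w)/2}\,\mathbb 1\{\operatorname{err}(w)>\alpha\}\big]$. Given $S$, the event $\operatorname{err}(\hat w)>\alpha$ has probability $B/Z\le1$. By Cauchy–Schwarz,

$$
\mathbb P[\operatorname{err}(\hat w)>\alpha]^2\le\Big(\mathbb E_S\sqrt{B/Z}\Big)^2\le\mathbb E_S[B]\;\mathbb E_S[1/Z].
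$$

The examples are independent and $1-e^{-\epsilon/2}\ge3\epsilon/8$, so

$$
\mathbb E_S[B]\le\big(1-(1-e^{-\epsilon/2})\alpha\big)^n\le e^{-3n\alpha\epsilon/8}.
$$

For the other factor, Jensen's inequality gives

$$
Z=\mathbb E_{w\sim Q}\Big[\frac{d\pi}{dQ}(w)\,e^{-\epsilon\ell_S(w)/2}\Big]
\ge\exp\Big(-\mathrm{KL}(Q\|\pi)-\frac\epsilon2\sum_{i=1}^n\mathbb E_{w\sim Q}\,\ell(w,z_i)\Big).
$$

The $n$ summands are independent, lie in $[0,1]$, and have mean at most $\alpha/4$. Since $e^{a/2}\le1+a$ on $[0,1]$,

$$
\mathbb E_S[1/Z]\le e^{\mathrm{KL}(Q\|\pi)}(1+\alpha\epsilon/4)^n\le e^{\mathrm{KL}(Q\|\pi)+n\alpha\epsilon/4}.
$$

Multiplying the two bounds proves (5).

**Step 2 (Choice of $Q$).** Let $P$ be the orthogonal projection onto the span of $k$ top eigenvectors of $\mathbb E[xx^\top]$. Then $\mathbb E\|(I-P)x\|^2=\sum_{i>k}\lambda_i\le\eta$. Define positive numbers $u,\sigma,t$ by

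$$
u=\frac L{k\gamma^2},\qquad \sigma^2=\frac1{1+u},\qquad t^2\gamma^2=8\sigma^2L+\frac{32\eta}\alpha .
$$

Let $Q$ be the law of

$$
w=t\,w^*+\sigma Pg+(I-P)g,\qquad g\sim N(0,I_d).
$$

Draw $(x,y)\sim D$ independently of $g$. The margin condition gives

$$
y\langle w,x\rangle\ge t\gamma+\sigma y\langle g,Px\rangle+y\langle g,(I-P)x\rangle ,
$$

so a mistake forces one of the last two terms to be at most $-t\gamma/2$. Given $(x,y)$, the first is a centred Gaussian of variance at most $\sigma^2$. The second has mean square $\mathbb E\|(I-P)x\|^2\le\eta$. By the Gaussian tail bound and Markov's inequality,

$$
\mathbb E_{w\sim Q}\operatorname{err}(w)\le\exp\Big(-\frac{t^2\gamma^2}{8\sigma^2}\Big)+\frac{4\eta}{t^2\gamma^2}\le\frac\alpha8+\frac\alpha8 .
$$

Thus Step 1 applies. The mean of $Q$ has norm $t$, and its variance is $\sigma^2$ in $k$ directions and $1$ in the others. Using $\sigma\le1$, and then $u/(1+u)\le\ln(1+u)$,

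$$
\begin{aligned}
\mathrm{KL}(Q\|\pi)&=\frac{t^2}2+\frac k2\big(\sigma^2-1-\ln\sigma^2\big)\\
&\le\frac{4ku}{1+u}+\frac{16\eta}{\alpha\gamma^2}+\frac k2\ln(1+u)
\ \le\ 5k\ln(1+u)+\frac{16\eta}{\alpha\gamma^2}.
\end{aligned}
$$

By (2), the right-hand side of (5) is at most $\beta^2$. ∎

### A.2 Proof of Corollary 1

*Proof.* Let $\alpha'=\max\{\alpha,\eta/(\gamma\sqrt k)\}$. If $\alpha'\ge1$ there is nothing to prove. Otherwise, note that $\ln(1+u)\le\sqrt u$, because $e^s\ge1+s+s^2/2+s^3/6\ge1+s^2$ for $s\ge0$. Hence

$$
k\ln\Big(1+\frac{\ln(8/\alpha')}{k\gamma^2}\Big)\le\frac{\sqrt{kL}}\gamma,
\qquad
\frac{\eta}{\alpha'\gamma^2}\le\frac{\sqrt k}\gamma\le\frac{\sqrt{kL}}\gamma .
$$

So (3) implies (2) with $\alpha'$ in place of $\alpha$, and Theorem 1 applies. ∎

## B Proofs for the lower bound

Nothing in this appendix is needed for the upper bound. The argument adapts the rare-points construction of Ehrenfeucht et al. [9] and the private form of Assouad's method [1].

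### B.1 Proof of Theorem 2

*Proof.* **Step 1 (The distributions).** Take orthonormal vectors $e_0,\dots,e_m\in\mathbb R^d$ and put $r=\gamma\sqrt{5m}\le1$. Define

$$
x_0=e_0,\qquad x_i=\sqrt{1-r^2}\,e_0+r\,e_i\quad(1\le i\le m).
$$

For $s\in\{-1,1\}^m$, let $D_s$ give mass $1-8\alpha$ to $(x_0,1)$ and mass $8\alpha/m$ to each $(x_i,s_i)$.

The vector $v=\gamma e_0+(2\gamma/r)\sum_is_ie_i$ has $\|v\|^2=\gamma^2+4/5\le1$. It also satisfies $\langle v,x_0\rangle=\gamma$ and $s_i\langle v,x_i\rangle\ge2\gamma-\gamma=\gamma$. Thus $v/\|v\|$ has margin at least $\gamma$.

The sum $\sum_{i>k}\lambda_i$ is the least mean squared distance from $x$ to a subspace of dimension at most $k$. Using the span of $e_0,\dots,e_{\min\{m,k-1\}}$ and then (4),

$$
\sum_{i>k}\lambda_i\le\frac{8\alpha}m\,r^2\,(m-k+1)_+=40\alpha\gamma^2(m-k+1)_+\le\eta .
$$

Hence $D_s\in\mathcal D_{k,\gamma,\eta}$.

**Step 2 (Recovering the labels).** Draw $s$ uniformly, and let $h$ be the learner's output on data from $D_s$. If $h$ has error at most $\alpha$, it mislabels at most $m/8$ of $x_1,\dots,x_m$. Therefore

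$$
\frac1m\sum_{i=1}^m\mathbb P[h(x_i)\ne s_i]\le\frac18+\beta\le\frac14. \tag{6}
$$

Put $\tau=\min\{1,\epsilon+\delta\}$, or $\tau=1$ for a non-private learner. The output distributions on neighbouring datasets are within total variation distance $\tau$. Indeed, for probabilities $p,q$, the inequality $p\le e^\epsilon q+\delta$ implies $p-q\le1-e^{-\epsilon}+\delta\le\epsilon+\delta$.

Fix $i$. Condition on the unlabelled sample, the instances in the labelled sample, and all $s_j$ with $j\ne i$. The marginal of $D_s$ on instances does not depend on $s$, so $s_i$ is still uniform. Flipping $s_i$ changes $N_i$ labelled examples, where $N_i$ counts the occurrences of $x_i$ in the labelled sample. The two output distributions are then within distance $\tau N_i$, so $h(x_i)\ne s_i$ with conditional probability at least $(1-\tau N_i)/2$.

Since $\mathbb E N_i=8\alpha n_{\rm lab}/m$, inequality (6) gives

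$$
\frac12-\frac{4\alpha\tau\,n_{\rm lab}}m\le\frac14,
$$

that is, $n_{\rm lab}\ge m/(16\alpha\tau)$. ∎

### B.2 Proof of Corollary 2

*Proof.* Each entry of the minimum in (4) is at least $1$ and at least $M/40$. Taking $m$ to be the integer part of that minimum gives $m\ge M/80$. As $\epsilon+\delta\le2\epsilon$, Theorem 2 yields the lower bound.

For the upper bound, note that $\ln(1+L/\gamma^2)\le L+2\ln\frac1\gamma\le2\ln\frac8{\alpha\gamma}$. Theorem 1 therefore gives the claim with $k+\eta/(\alpha\gamma^2)$ in place of $M$. Since $\mathcal D_{k,\gamma,\eta}\subseteq\mathcal D_{d,\gamma,0}$, it also applies to the same learner with $(k,\eta)=(d,0)$. In that case

$$
d\ln\Big(1+\frac L{d\gamma^2}\Big)\le\min\Big\{2d\ln\frac8{\alpha\gamma},\ \frac L{\gamma^2}\Big\},
$$

which gives the other two entries of $M$. ∎
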